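# Nearly full dimensional data can look like a curve to the scale-based angle statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Wang and Marron measure effective dimensionality at scale $s$ by an angle statistic $T_1(s)$. At the smallest scale its limiting mean is 1 for a curve and 2 for a surface, and approaches 3 for manifolds of high dimension. We ask how far this reading extends to distributions without a density. For each $\varepsilon\in(0,1)$ and all sufficiently large $d$, we construct a compactly supported singular distribution in $\mathbb R^d$ whose Hausdorff and correlation dimensions are at least $d-C\varepsilon^{-3}\log d$, yet $\mathrm E\,T_1(s)\le1+\varepsilon$ at every scale and every sample size. Conversely, suppose that a compactly supported distribution has dimension at least $d-\kappa$, with $\kappa\le2$. Then $\mathrm E\,T_1$ at the smallest scale, averaged logarithmically over sample sizes, is at least $3-\kappa-o(1)$ as $d\to\infty$. The least codimension that can be mistaken for a curve therefore lies between a positive constant and a multiple of $\log d$.

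## 1. Introduction

Angles between neighboring data points carry information about dimension. On a curve, the two nearest neighbors of a point are almost collinear with it. On a manifold of high dimension, they lie in almost orthogonal directions. Wang and Marron (2008) built a scale space method on this contrast, replacing the nearest neighbors by the points nearest to a sphere of radius $s$. Their theory assumes a density. They also apply the method to the Hénon attractor, and compare its fractional output with the correlation dimension.

In this paper, we study what the statistic can say when no density is assumed. We show that in high ambient dimension it can fail almost completely. A singular distribution in $\mathbb R^d$ can have dimension $d-O(\log d)$ and still be reported as nearly a curve. Neither a larger sample nor a different scale helps, and neither does using up to $d$ neighbors in place of two. We also show that the example is close to extremal. When the codimension is below 2, the nearest neighbors are almost orthogonal for a positive logarithmic proportion of sample sizes, and this bound does not deteriorate as $d$ grows.

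The related work falls into two groups, statistical and geometric. Other angle-based estimators were proposed by Ceruti et al. (2014), Díaz, Quiroz and Velasco (2019), and Thordsen and Schubert (2020), who observed numerically that their estimate for the Koch snowflake exceeds its Hausdorff dimension. Radovanović, Nanopoulos and Ivanović (2010) described *hubs*, which are points that serve as neighbors of many others. Huang, Chen and Chung (2026) showed that unequal norms can pull neighbor angles below $\pi/3$ when the sample size is fixed and the dimension grows. Our example uses hubs, but the angle is close to zero and remains so for arbitrarily large samples.

On the geometric side, Máthé (2017) constructed compact sets of dimension $d/2$ in which no distance occurs twice. A sphere centered in such a set meets it in at most one point, so the population version of the angle vanishes. This is the closest earlier example that we know. It does not control the sample statistic, which uses points near the sphere. In the other direction, conical density theorems (Sahlsten, Shmerkin and Suomala 2013; Käenmäki, Sahlsten and Shmerkin 2015) show that a measure of large dimension puts a positive fraction of its local mass in many cones at many scales. That fraction depends on $d$, so these theorems do not keep the mean angle away from zero as $d\to\infty$.

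We recall the correlation dimension in Section 1.1 and state the results in Section 2. Section 3 proves the lower bound. Section 4 constructs the example, and Section 5 contains a summary and open questions.

### *1.1. Hausdorff and correlation dimension*

Let $P$ be a probability measure on $\mathbb R^d$, and let $B(x,r)$ be the closed ball. The (lower) Hausdorff dimension of $P$ is
$$\dim P=\operatorname*{ess\,inf}_{x\sim P}\ \liminf_{r\to0}\frac{\log P(B(x,r))}{\log r},$$
and its codimension is $d-\dim P$. The method of Grassberger and Procaccia (1983) estimates the exponent of the correlation integral $\mathcal C(r)=P\otimes P\{|x-y|\le r\}$. If $\mathcal C(r)\le Cr^\alpha$ for all $r$, then the energy $\mathcal E_t(P)=\iint|x-y|^{-t}\,dP\,dP$ is finite for every $t<\alpha$, and hence $\dim P\ge\alpha$. Our example has $\mathcal C(r)\asymp r^\alpha$, so the correlation integral identifies its dimension correctly.

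## 2. Scale space setting

Let $X_1,\dots,X_n$, $n\ge3$, be independent with a non-atomic law $P$. For a scale $s\ge0$, order the points $X_j$, $j\ne i$, by increasing value of $\big||X_j-X_i|-s\big|$. Ties may be broken in any way. We call these points the *neighbors of $X_i$ at scale $s$*, and write $V_{i,1},V_{i,2},\dots$ for the vectors from $X_i$ to them. The smallest interpoint distance $s_{\min}$ gives the same ordering as $s=0$, namely that of the ordinary nearest neighbors.

### *2.1. Dimension test statistic*

Let $\theta_i^k(s)\in[0,\pi/2]$ be the angle between $V_{i,k+1}$ and the span of $V_{i,1},\dots,V_{i,k}$. The basic statistic of Wang and Marron is
$$T_1(s)=1+\frac4\pi\cdot\frac1n\sum_{i=1}^n\theta_i^1(s).$$
Their higher statistics $T_k(s)$ are rescaled averages of the $\theta^k_i(s)$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$ and all $d\ge d_0(\varepsilon)$, there are a compactly supported probability measure $P$ on $\mathbb R^d$ and a number $\alpha\in[d-C\varepsilon^{-3}\log d,\,d)$ such that:*

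- *$P$ and its support have Hausdorff dimension $\alpha$, and $\mathcal C(r)/r^\alpha$ is bounded above and below by positive constants for $0<r\le1$;*
- *for every $n\ge3$, $s\ge0$ and $i\le n$, with probability at least $1-\varepsilon$, the vectors $V_{i,k}$, $k\le\min(d,n-1)$, all lie within angle $\varepsilon$ of one line.*

*In particular, $\mathrm E\,\theta_i^k(s)\le4\varepsilon$ for all $k\le\min(d-1,n-2)$, and $\mathrm E\,T_1(s)\le1+6\varepsilon$, for all $n$ and $s$.*

The last sentence follows because $\theta_i^k(s)$ is at most the acute angle between $V_{i,k+1}$ and $V_{i,1}$.

**Theorem 2.2.** *Let $0\le\kappa\le2$, and let $P$ be a compactly supported probability measure on $\mathbb R^d$ with $\dim P\ge d-\kappa$. Then, for $d$ large,*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=3}^N\frac1n\Pr\Big(\cos\theta^1_1(s_{\min})\le\frac1{\log d}\Big)\ \ge\ 1-\frac\kappa2-o(1),$$
*where the $n$th term refers to a sample of size $n$, and $o(1)$ depends only on $d$ and tends to zero as $d\to\infty$. The same logarithmic average of $\mathrm E\,T_1(s_{\min})$ is therefore at least $3-\kappa-o(1)$.*

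For $1<t<3$, let $\kappa_d(t)$ be the infimum of the codimensions of compactly supported distributions that satisfy $\mathrm E\,T_1(s)\le t$ for all $n$ and $s$. The two theorems give, for fixed $t$ and large $d$,
$$3-t-o(1)\ \le\ \kappa_d(t)\ \le\ C(t-1)^{-3}\log d .$$

## 3. Effective dimensionality in small codimension

In this section we prove Theorem 2.2. Small codimension limits the entropy that can be gained by smoothing $P$. We turn this into a lower bound on the mass of typical balls, and then show that no narrow cone carries much of that mass. The averaging of entropy over scales follows Hochman and Shmerkin (2012).

Throughout the section, $d$ is large, $L=\log d$, $v(r)$ is the volume of a ball of radius $r$, and $M(x,r)=P(B(x,r))$. Every $o(1)$ depends only on $d$.

### *3.1. Entropy across scales*

Let $X\sim P$, let $Z$ be an independent standard normal vector, and let $h(b)$ be the differential entropy of $X+bZ$. For $j\ge1$, put
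$$R=R_j=e^{-j},\qquad \sigma=\frac R{dL},\qquad Y=X+\sigma Z,\qquad \Delta_j=h(2R/\sqrt d)-h(\sigma).$$
Write $f$ for the density of $Y$.

We also use two nested grids of dyadic cubes, translated together by a uniform random vector. The coarse cubes have side in $[d^2R,2d^2R)$, and the fine cubes have side in $[R/d^2,2R/d^2)$. Let $g(x)$ and $u(x)$ be mass divided by volume for the coarse and the fine cube containing $x$. Put $D_j=\mathrm E\log(u(X)/g(X))$.

**Lemma 3.1.** *As $J\to\infty$,*
$$\limsup\frac1J\sum_{j\le J}\Delta_j\le\Big(\frac\kappa2+o(1)\Big)L,\qquad \limsup\frac1J\sum_{j\le J}D_j\le9L .$$

*Proof.* Let $H(b)$ be the entropy of the cube of side $b$ containing $X$, averaged over translations, and let $k(b)=H(b)+d\log b$. Since $H(b)\ge-\mathrm E\log M(X,\sqrt d\,b)$, Fatou's lemma gives $\limsup_{b\to0}k(b)/\log b\le\kappa$.

The cube containing $X+bZ$ determines the cube containing $X$ up to an entropy bounded in terms of $d$. Hence
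$$h(b)=I(X;X+bZ)+h(bZ)\ge k(b)-C_d,$$
where $I$ is mutual information and $h(bZ)$ is the entropy of $bZ$. So $\limsup_{b\to0} h(b)/\log b\le\kappa$ as well.

The function $h$ is nondecreasing, and so is $k$ along powers of 2. The quantities $\Delta_j$ and $D_j$ are increments of $h$ and $k$ over certain intervals. Any scale belongs to at most $\log(2L\sqrt d)+1$ intervals of the first kind and $\log(2d^4)+1$ of the second. Summing the increments proves both bounds. ∎

### *3.2. Mass of a typical ball*

**Lemma 3.2.** *Fix $j$ and $r\in[R,eR]$.*

*(a) For any finite measure $\mu$ and any $\lambda>0$,*
$$\Pr\{\mu(B(X,r))>\lambda f(Y)v(r)\}\le6\mu(\mathbb R^d)/\lambda+o(1).$$

*(b) With $\beta=L^8/d$,*
$$\Pr\{M(X,r)<\beta f(Y)v(r)\}\le(1+o(1))\Delta_j/L+o(1).$$

*Proof.* (a) Put $r_+=r(1+1/d)$. Given $X$, any fixed $z\in B(X,r)$ belongs to $B(Y,r_+)$ with probability $1-o(1)$, as one sees by expanding $|z-X-\sigma Z|^2$. By Markov's inequality, $\mu(B(Y,r_+))\ge\mu(B(X,r))/2$ with probability $1-o(1)$. Also
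$$\mathrm E\,\frac{\mu(B(Y,r_+))}{f(Y)}=\mu(\mathbb R^d)v(r_+)\le e\,\mu(\mathbb R^d)v(r).$$
A second use of Markov's inequality proves (a).

(b) Remove from the event in question the part on which its conditional probability given $Y$ is below $L^{-2}$. This costs probability at most $L^{-2}$. Call the remaining event $A$, and let $f_A$ be the subprobability density of $Y$ on $A$. Then $f_A(Y)\ge f(Y)/L^2$ on $A$. We may assume that $p=\Pr(A)\ge1/L$.

Put $\varphi=\sqrt{f_A/p}$ and $r_-=r(1-1/d)$, and let $U$ be the uniform density on $B(0,r_-)$. With primes denoting an independent copy,
$$p\,\langle\varphi,U*\varphi\rangle=\mathrm E\,W,\qquad W=\frac{1_A1_{A'}\,U(Y-Y')}{\sqrt{f_A(Y)f_A(Y')}} .$$
The arithmetic-geometric mean inequality and symmetry give
$$\mathrm E\,W1_{\{|X-X'|\le r\}}\le\mathrm E\,\frac{1_A\,M(X,r)}{f_A(Y)\,v(r_-)}\le3\beta L^2p .$$

Now suppose that $|X-X'|>r$ and $|Y-Y'|\le r_-$. Expanding $|Y-Y'-\sigma Z+\sigma Z'|^2$ shows that the event
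$$\Lambda=\{|\langle Y-Y',Z\rangle|>rL/8\}\cup\{|Z|^2>2d\},$$
or its counterpart for $Z'$, must occur. By the Cauchy–Schwarz inequality,
$$(\mathrm E\,W1_\Lambda)^2\le\mathrm E\,\frac{1_\Lambda1_{A'}U(Y-Y')}{f_A(Y')}\cdot\mathrm E\,\frac{1_AU(Y-Y')}{f_A(Y)} .$$
The second factor is at most 1. In the first, integration over $Y'$ replaces $Y-Y'$ by a vector with density $U$ that is independent of $Z$. Gaussian tail bounds then make this factor at most $d^{-4}$. Altogether, $\langle\varphi,U*\varphi\rangle\le4\beta L^2$.

A one-dimensional marginal of $U$ is a coordinate of a uniform point on the sphere of radius $r_-$ in $\mathbb R^{d+2}$. By Diaconis and Freedman (1987), it is within total variation distance $O(1/d)$ of $N(0,2\tau^2)$, where $2\tau^2=r_-^2/(d+2)$. Let $G_\tau$ be the $N(0,\tau^2I)$ density. Then $|\hat U-\hat G_\tau^2|=O(1/d)$ uniformly, and Plancherel's theorem gives $\|G_\tau*\varphi\|_2^2\le5\beta L^2$.

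Let $S$ have density $q=\varphi^2$, and let $S'$, with density $q'$, be $S$ plus independent noise with density $G_\tau$. By Jensen's inequality,
$$\|G_\tau*\varphi\|_2^2=\mathrm E\Big[q'(S')\,\mathrm E\big(q(S)^{-1/2}\mid S'\big)^2\Big]\ge\exp\{\mathrm E\log q'(S')-\mathrm E\log q(S)\}.$$
So, conditionally on $A$, this noise raises the entropy of $Y$ by at least $\log(1/(5\beta L^2))$. On the complement of $A$ it does not lower the entropy. Conditioning on $1_A$ lowers entropy by an amount between 0 and $\log2$. Since $\sigma^2+\tau^2\le4R^2/d$,
$$\Delta_j\ge p\,(L-10\log L-\log5)-\log2 .\qquad∎$$

### *3.3. Proof of Theorem 2.2*

Define the overdense set $\mathcal H=\{u>g\,e^{d/(8L^2)}\}$. Since $\mathrm E[g(X)/u(X)]\le1$, we have $\mathrm E\log_+(u(X)/g(X))\le D_j+1$. Hence
$$\mathrm E\,P(\mathcal H)\le8L^2(D_j+1)/d .$$
For $r\in[R,eR]$, define $t$ by $e^t=d/(L^7f(Y)v(r))$. Call $r$ *good* if:

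1. $L\le e^tM(X,r)\le d$;
2. $e^tP(\mathcal H\cap B(X,r))\le L^{-2}$;
3. $B(X,r)$ lies in one coarse cube, and $g(X)\le df(Y)$.

We apply Lemma 3.2 to condition 1, and its part (a), with $\mu=P|_{\mathcal H}$ and $\lambda=L^5/d$, to condition 2. For condition 3, the random translation puts $B(X,r)$ and $Y$ in the same coarse cube with probability $1-o(1)$, and $\Pr\{g(Y)>df(Y)\}\le1/d$. Thus
$$\Pr(r\text{ is not good})\le(1+o(1))\Delta_j/L+48(D_j+1)/L^3+o(1).\tag{1}$$

Suppose that $r$ is good. For a unit vector $w$, the set
$$\{z\in B(X,r):|\langle z-X,w\rangle|\ge|z-X|/L\}$$
lies in the two balls with centers $X\pm rw/L$ and radius $r\sqrt{1-L^{-2}}$. The fine cubes that meet it have total volume at most $4v(r)e^{-d/(2L^2)}$. By condition 3, its mass outside $\mathcal H$ is at most $4d^2e^{-3d/(8L^2)}e^{-t}$.

Draw $\lceil e^t\rceil$ further points from $P$. With probability $1-o(1)$, at least two fall in $B(X,r)$ and none falls in $\mathcal H\cap B(X,r)$. Consider pairs in $B(X,r)\setminus\mathcal H$ whose directions from $X$ have absolute cosine above $1/L$. By condition 1 and the last bound, their expected number is at most $16d^3e^{-3d/(8L^2)}=o(1)$. Therefore $Q(X,t)\ge1-o(1)$, where $Q(x,t)$ is the probability that $\cos\theta_1^1(s_{\min})\le1/L$, given $X_1=x$ and $n=\lceil e^t\rceil+1$.

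It remains to add up the good values of $t$. Let $G_j\in[0,1]$ be the measure of the good $r\in[R_j,R_{j-1}]$ with respect to $dr/r$. The corresponding values of $t$ have Lebesgue measure $dG_j$. By condition 1, all but measure $L$ of them lie in
$$[-\log M(X,R_{j-1}),\,-\log M(X,R_j)].$$
These intervals have disjoint interiors, so
$$\int_0^{-\log M(X,R_J)}Q(X,t)\,dt\ge(1-o(1))\sum_{j\le J}(dG_j-L).$$
The upper local dimension of any measure on $\mathbb R^d$ is at most $d$ almost everywhere. So the upper limit of integration is at most $(d+1)J$ with probability tending to one as $J\to\infty$. Take $J=\lfloor\log N/(d+1)\rfloor$, take expectations, and apply (1) and Lemma 3.1. This gives
$$\liminf_{N\to\infty}\frac1{\log N}\int_0^{\log N}\mathrm E\,Q(X,t)\,dt\ge1-\frac\kappa2-o(1).$$
The integral differs from the sum in the theorem by a bounded amount. ∎

## 4. The example

In this section we prove Theorem 2.1. The idea is that points on a high-dimensional sphere are far from one another. A very small mass near the center can therefore dominate what each of them sees at distances slightly below the radius. We nest such spheres so that this happens at nearly all distances.

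Nested spheres with orthogonal increments are familiar from successive refinement (Equitz and Cover 1991) and from spherical spin glasses (Subag 2021). The iteration below is a random recursive construction in the spirit of Mauldin and Williams (1986).

### *4.1. Nested spheres with hubs*

Fix $a=\varepsilon/100$ and $\delta=\sqrt{1-a^2}$, and put
$$m_0=\Big\lceil\frac{10\log d}{\log(1/\delta)}\Big\rceil,\qquad m=\lceil1/a\rceil\, m_0,\qquad \gamma=\delta^{m+m_0},\qquad K=\lceil\delta^{-(d-4m)}\rceil .$$
Define $\alpha$ by $K=\delta^{-\alpha}$. Put $\kappa=d-\alpha$, $N=K^{m+m_0}=\gamma^{-\alpha}$ and $\eta=d^{-1/2}$. For large $d$,
$$4m-1\le\kappa\le4m\le C\varepsilon^{-3}\log d .$$
Below, $d$ is large in terms of $a$, and $o(1)$ depends only on $d$ and $a$. The symbol $\mathrm{poly}$ denotes a factor at most $d^{C(a)}$. For example, $1/\gamma$ and $\delta^{-\kappa}$ are such factors.

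**The tree.** Build a $K$-ary tree of depth $m$. A node of depth $j$ has a center $c$, a linear subspace $E$ of dimension $d-j$, and radius $R=\delta^j$. Its sphere is $\{c+Ry:y\in E,\ |y|=1\}$. The root has $c=0$ and $E=\mathbb R^d$.

Each child independently chooses a uniform unit vector $U\in E$, and has center $c+aRU$ and subspace $E\cap U^\perp$. Since $a^2+\delta^2=1$, the sphere of a child lies in the sphere of its parent. The *hub* of a node is the law of $c+bRU$, where $b$ is uniform on $[0,2a]$ and $U$ is an independent uniform unit vector in $E$.

**Sampling from the tree.** Choose a uniform leaf. With probability $1-d^{-2}$, take a uniform point on its sphere, and call this draw *ordinary*. Otherwise choose $j$ uniformly from $\{0,\dots,m-1\}$ and draw from the hub of the leaf's ancestor at depth $j$. The *path* of a draw runs from the root to the node that was used.

**The random measure.** Take $N$ independent draws $Z_i$ from one tree, and independent uniform points $\xi_i$ in the unit ball. Let $P$ be the average of $N$ independent copies of itself, the $i$th being scaled by $\gamma$ and translated by $Z_i+\gamma\xi_i$. We call these copies *pieces*.

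Explicitly, a point of $P$ chooses a uniform index in each generation $\ell=0,1,\dots$, and equals $\sum_\ell\gamma^\ell(Z_{(\ell)}+\gamma\xi_{(\ell)})$. Every sequence of earlier indices has its own independent tree. The support lies in $B(0,2)$. We measure centers and radii in the coordinates of $P$, so a node of depth $j$ in generation $\ell$ has radius $\gamma^\ell\delta^j$.

### *4.2. Mass in a shell*

**Lemma 4.1.** *Let $E$ be a subspace of dimension $D\ge d-m$, let $U$ be uniform on its unit sphere, and let $x$ be within $6d^{-10}$ of that sphere. For $0<b\le1$, let $q_b$ be the density of $|x-bU|$. Then:*

*(i) $q_b(r)\le d^2\min(r,1)^{d-m-2}$ if $|r-1|\ge1/d$;*

*(ii) $q_b(r)\le e^{-a^2d/10}\,r^{d-m-2}$ if $\delta\le r\le1$ and $b\ge2a$;*

*(iii) $\frac1{2a}\int_0^{2a}q_b(r)\,db\ge r^d$ if $\delta\le r\le1-\eta$.*

*Proof.* Let $\varrho=1+O(d^{-10})$ be the length of the projection of $x$ on $E$, and let $x_\perp$ be the remaining component. Define $u$ by $r^2=|x|^2+b^2-2b\varrho u$. For $|u|<1$,
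$$q_b(r)=c_D\frac r{b\varrho}(1-u^2)^{(D-3)/2},\qquad \frac{\sqrt d}4\le c_D\le\sqrt d,$$
and otherwise $q_b(r)=0$. Moreover,
$$\varrho^2(1-u^2)=r^2-|x_\perp|^2-(b-\varrho u)^2,\qquad b-\varrho u=\frac{b^2+r^2-|x|^2}{2b}.$$

In (i), the density vanishes unless $b\ge1/(2d)$ and $r\le3$, and we have $1-u^2\le\min(1,r^2/\varrho^2)$.

In (ii), $b-\varrho u\ge a/2$, so $1-u^2\le(1-a^2/4)r^2/\varrho^2$.

For (iii), put $b_0=\sqrt{1-r^2}\in[\sqrt\eta,a]$. For $b\in[b_0,b_0+\eta]$ we have $|b-\varrho u|\le\eta+O(d^{-9})$, and so $1-u^2\ge r^2(1-2/d)$. Hence $q_b(r)\ge\sqrt d\,r^d/(24a)$ on this interval. The average in (iii) is at least $r^d/(48a^2)\ge r^d$. ∎

Define a reference density on $(0,\infty)$ by
$$\nu(r)=R^{\alpha-1}(r/R)^d\qquad\text{for }\delta R<r\le R,$$
where $R$ ranges over the integer powers of $\delta$. Write $\nu(I)=\int_I\nu$. Then
$$r^{\alpha-1}/\mathrm{poly}\le\nu(r)\le r^{\alpha-1},\qquad \nu(\gamma I)=\nu(I)/N.\tag2$$
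For $k=1,\dots,5$, let $\mathcal R_k$ be the union of the intervals
$$[\delta R(1+k\eta),\,R(1-k\eta)],\qquad R=\gamma^\ell\delta^j,\quad \ell\ge0,\quad 0\le j<m .$$

For an interval $I\subset[0,\infty)$ of positive length, let $S(x,I)=\{y:|y-x|\in I\}$. We say that $I$ is *$(\lambda,\omega)$-directed at $x$* if two conditions hold:

- $P(S(x,I))\ge d^{-3}\nu(I)/\lambda$;
- the part of $S(x,I)$ outside some cone with vertex $x$ and half-angle $\omega$ has mass at most $\lambda d^{-9}\nu(I)$.

**Lemma 4.2.** *Draw $P$ as above, and then $X\sim P$. If the right endpoint $v$ of $I$ lies in $\mathcal R_3$, then $I$ is $(2,4a)$-directed at $X$ with probability $1-o(1)$, uniformly in $I$.*

*Proof.* Let $\delta R<v<R$, with $R=\gamma^\ell\delta^j$. Call the generations from $\max(0,\ell-d)$ to $\ell$ *recent*. With probability at least $1-2/d$, all the recent draws of $X$ are ordinary. We work on this event, and condition on the indices, paths, draws and vectors $\xi$ used by $X$. Expected masses are then probabilities for a second point $Y\sim P$.

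*Step 1: classification of $Y$.* We say that $Y$ *splits* from $X$ in the first generation in which their indices differ. If that generation is recent, classify $Y$ by the last common node of the two paths. The class of a node with radius $R'$ has probability at most $R'^\alpha$.

Within a class, the displacement of the draw of $Y$ from the center of the node lies in the node's subspace, and its law is invariant under rotations of that subspace. The draw of $X$ lies on the node's sphere. The remaining summands of $X$ and of $Y$ each add up to at most $3d^{-10}R'$, and those of $Y$ are independent of its draw. So Lemma 4.1 applies after division by $R'$.

Let $c$ be the center of the node of radius $R$ on the path of $X$. Call $Y$ *central* if it belongs to the class of this node and its draw is within $2aR$ of $c$. All central points lie in $B(c,3aR)$, and hence in one cone of half-angle $4a$ at $X$.

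*Step 2: the points that are not central.* Let $r\in[\delta R(1+\eta),R(1-\eta)]$. We bound their contributions to the density of $|X-Y|$ at $r$.

- The class of radius $R$ contributes at most $\mathrm{poly}\cdot e^{-a^2d/10}\nu(r)$, by Lemma 4.1(ii).
- A class of radius $R\delta^{-i}$, $i\ge1$, contributes at most $d^2\delta^{-m-2}\delta^{i(\kappa-m-1)}\nu(r)$, by Lemma 4.1(i). The sum over $i$ is at most $2d^2\delta^{2m-4}\nu(r)$.
- Each of the at most $m$ classes of radius $R'\le\delta R$ contributes at most $d^2R'^{\alpha-1}\le d^2e^{-\sqrt d/2}r^{\alpha-1}$, again by (i).
- If $Y$ splits after generation $\ell$, then $|X-Y|\le4\gamma^{\ell+1}<r$, so there is no contribution.
- Splitting in a generation $\ell'<\ell-d$ has probability at most $N^{-\ell'}$. In this case $Y$ has an independent summand that is uniform on a ball of radius $\gamma^{\ell'+1}$. The contribution is at most $d\,r^{\alpha-1}\gamma^{\kappa(\ell-\ell')-d}$, and the sum over $\ell'$ is at most $2d\,\gamma^{(\kappa-1)d}r^{\alpha-1}$.

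By (2) and $\delta^m\le d^{-1000}$, the total is at most $d^{-11}\nu(r)$.

For the same $r$ we also have
$$\Pr(|X-Y|\le r)\le d^3r^\alpha.\tag3$$
Indeed, integrating (i) shows that the classes with $R'\ge R$ contribute at most $\sum d^2r^\alpha(r/R')^{\kappa-m-1}\le2d^2r^\alpha$. The smaller classes and the later splittings have total probability at most $2(\delta R)^\alpha$. The generations that are not recent contribute at most $r^\alpha$.

Put $I^+=I\cap[v(1-\eta),v]$. If $I^+\ne I$, then $\nu(I^+)\ge v^\alpha/\mathrm{poly}$. On the other hand, by (2) and (3), both $\nu(I\setminus I^+)$ and the expected mass of $S(X,I\setminus I^+)$ are at most $d^3e^{-\sqrt d/2}v^\alpha$. In all cases, therefore, $\nu(I^+)\ge\nu(I)/2$, and the expected mass of $S(X,I)$ outside the cone is at most $d^{-10}\nu(I)$. Markov's inequality gives the second condition in the definition.

*Step 3: the hub.* Consider the $N-1$ pieces, other than that of $X$, attached to the tree of $X$ in generation $\ell$. Each has mass $N^{-\ell-1}$. For the $i$th piece, let $w_i$ be the fraction of its mass in $S(X,I^+)$ if it was drawn from the hub of the node with center $c$, and let $w_i=0$ otherwise. Under our conditioning, the $w_i$ are independent and identically distributed. By Lemma 4.1(iii), their total mass $H=N^{-\ell-1}\sum w_i$ satisfies
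$$\mathrm EH\ge\frac{1-1/N}{md^2}\,\nu(I^+)\ge d^{-3}\nu(I).$$

Two independent points of one piece split in generation $\ell+1+h$ with probability at most $N^{-h}$. The second then has an independent summand that is uniform on a ball of radius $\gamma^{\ell+2+h}$. A shell of width $|I^+|$ covers a fraction at most $d|I^+|/\rho$ of any ball of radius $\rho$. This is because, by convexity, the part of a sphere inside a ball has no more area than the boundary of the ball. Summing over $h\ge0$ gives
$$\mathrm Ew_i^2\le2d\,|I^+|\gamma^{-\ell-2}\,\mathrm Ew_i .$$
By (2), $\mathrm EH\ge|I^+|(\gamma^\ell\delta^m)^{\alpha-1}/\mathrm{poly}$. Therefore
$$\frac{\operatorname{Var}H}{(\mathrm EH)^2}\le\mathrm{poly}\cdot\gamma^{\alpha-2}\delta^{-m(\alpha-1)}\le\mathrm{poly}\cdot\delta^{m_0\alpha}=o(1).$$
Chebyshev's inequality gives the first condition. ∎

### *4.3. One distribution for all small shells*

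Lemma 4.2 averages over $P$. We now pass to a single realization. In this subsection $d$ is fixed, and constants $C$ may depend on $d$ and on the realization.

**Lemma 4.3.** *Almost surely, the following hold.*

*(a) $\mathcal C(r)\asymp r^\alpha$ for $r\le1$, and $P$ and its support have dimension $\alpha$.*

*(b) For every interval $J$ with rational endpoints and right endpoint in $\mathcal R_3\cap(\gamma,1]$,*
$$\limsup_{\ell\to\infty}P\{x:\gamma^\ell J\text{ is not }(3,4a)\text{-directed at }x\}\le a/4 .$$

*Proof.* For $h\le\ell$, write $P$ as the average of $N^h$ translates of independent copies of itself, each scaled by $\gamma^h$. Let $W_{\ell,h}$ be the $P\otimes P$ measure of the pairs that come from different copies and are within distance $\gamma^\ell$. Using the summand $\xi$ in the generation where the pair splits, we get
$$\mathrm E\,N^\ell W_{\ell,h}\le N^\ell\sum_{\ell'<h}N^{-\ell'}\gamma^{(\ell-\ell'-1)d}\le2\gamma^{-d}\gamma^{\kappa(\ell-h)}.$$
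Taking $h=\ell$ shows that $c_\ell=N^\ell\mathcal C(\gamma^\ell)$ has bounded mean. From now on take $h=\lceil2\ell/3\rceil$. Then $N^\ell W_{\ell,h}\to0$ almost surely.

The variable $c_\ell-N^\ell W_{\ell,h}$ is an average of $N^h$ independent copies of $c_{\ell-h}$, and $c_{\ell-h}\le N^{\ell-h}$. Its variance is thus $O(N^{-\ell/3})$. By the Borel–Cantelli lemma, $\sup_\ell c_\ell<\infty$ almost surely. Also, $P$ is an average of $N^\ell$ measures, each supported in a ball of radius $2\gamma^\ell$. This gives the lower bound on $\mathcal C$ and the upper bound on dimension, proving (a).

For (b), consider in each copy, before scaling, the fraction of points at which $\gamma^{\ell-h}J$ is not $(2,4a)$-directed. These fractions are independent, lie in $[0,1]$, and have mean at most $a/4$ by Lemma 4.2. By Chebyshev's inequality and the Borel–Cantelli lemma, the upper limit of their average is at most $a/4$. The other copies only add mass. The set of $x$ at which they add more than $d^{-9}\nu(\gamma^\ell J)$ to the shell has measure at most $d^9N^\ell W_{\ell,h}/\nu(J)$, which tends to zero. ∎

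Fix a realization $P_0$ satisfying Lemma 4.3. Large samples probe arbitrarily thin shells, so we need uniformity in the width. We obtain it by the Fourier argument of Falconer (1985). For a smooth function $\chi$ on the unit sphere, put
$$m_\chi(x,I)=\frac1{|I|}\int_{S(x,I)}\chi\Big(\frac{y-x}{|y-x|}\Big)\,dP_0(y).$$

**Lemma 4.4.** *If $I\subset I'\subset[r,2r]$, then*
$$\int|m_\chi(x,I)-m_\chi(x,I')|\,dP_0(x)\le C_\chi\,|I'|\,r^{\alpha-2}.$$

*Proof.* We use two standard facts (Mattila 2015, Chapters 3 and 14). First, the Fourier transform of a smooth density on the unit sphere is $O((1+|\xi|)^{-(d-1)/2})$, and so is its gradient. Second, for $0<t<d$, a measure $\mu$ of finite $t$-energy and a function $|g|\le1$,
$$\int|\widehat{g\mu}|^2|\xi|^{t-d}\,d\xi\le C\mathcal E_t(\mu).$$
Take $t=(d+3)/2<\alpha$.

Let $\sigma_s$ be surface measure on the sphere of radius $s$, weighted by $\chi$. For $s\in[1/2,3]$, the first fact bounds both $|\hat\sigma_s(\xi)|$ and $|\partial_s\hat\sigma_s(\xi)|$ by $C|\xi|^{t-d}$. Consider the image of the signed measure
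$$g(x)\,\chi\Big(\frac{y-x}{|y-x|}\Big)\,d\mu(x)\,d\mu(y)$$
under the map $|x-y|$. Testing against smooth functions of the distance and using Parseval's formula shows that it has a density on $(1/2,3)$. By the Cauchy–Schwarz inequality and the second fact, this density has Lipschitz constant at most $C\mathcal E_t(\mu)$. After rescaling, its averages over $I$ and $I'$ differ by at most $C|I'|r^{t-2}\mathcal E_t(\mu)$.

Partition space into cubes $Q$ of side $r$. For each $Q$, let $\mu$ be the restriction of $P_0$ to the $2r$-neighborhood of $Q$, and let $g$ be $1_Q$ times the sign of $m_\chi(x,I)-m_\chi(x,I')$. By Lemma 4.3(a), the energies of these restrictions sum to at most
$$C\iint_{|x-y|\le Cr}|x-y|^{-t}\,dP_0\,dP_0\le Cr^{\alpha-t}.\qquad∎$$

**Lemma 4.5.** *There is $r_0\in(0,1)$ such that every interval $I$ with right endpoint in $\mathcal R_4\cap(0,r_0]$ is $(d,6a)$-directed at all $x$ outside a set of $P_0$-measure at most $a$. The exceptional set may depend on $I$.*

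*Proof.* Write $I=\gamma^\ell J$, where the right endpoint of $J$ is in $(\gamma,1]$. Fix a small $\zeta>0$. The intervals $J_\pm$ below come from a finite family, depending on $\zeta$, to which Lemma 4.3(b) applies.

If $|J|\ge\zeta$, choose $J_-\subset J\subset J_+$ with $\nu(J_+)\le2\nu(J_-)$. Wherever both $\gamma^\ell J_\pm$ are $(3,4a)$-directed, $I$ is $(6,4a)$-directed.

If $|J|<\zeta$, choose $J_+\supset J$ inside a component of $\mathcal R_3$, with $|J_+|\le3\zeta$. For small $\zeta$, the averages of $\nu$ over $J$ and $J_+$ agree within a factor of 2. Take a finite $a$-net of directions $w$. For each $w$, choose a smooth $\chi_w$ with values in $[0,1]$ that vanishes within angle $5a$ of $w$ and equals 1 beyond angle $6a$.

Apply Lemma 4.4 to these functions and to $\chi=1$. Since $\nu(I)/|I|\ge\gamma^{\ell(\alpha-1)}/C$, Markov's inequality shows that all the differences $|m_\chi(x,I)-m_\chi(x,\gamma^\ell J_+)|$ are at most $d^{-9}\nu(I)/|I|$ outside a set of measure $C\zeta$. Off this set, if $\gamma^\ell J_+$ is $(3,4a)$-directed, then $I$ is $(7,6a)$-directed.

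Choose $\zeta$ so that $C\zeta\le a/4$. Then choose $r_0$ so that, for the resulting values of $\ell$, the exceptional sets in Lemma 4.3(b) have measure at most $a/3$ throughout the finite family. ∎

### *4.4. All scales and all sample sizes*

We remove the remaining restrictions by mixing copies of $P_0$ of many sizes.

*Proof of Theorem 2.1.* Let $M$ be a large integer. For $i=1,\dots,M$, take $2^i$ copies of $P_0$, each scaled by $\lambda_i=(M2^i)^{-1/\alpha}$ and given mass $\lambda_i^\alpha$. Each index $i$ thus carries mass $1/M$. Place the centers on a line in order of decreasing size, with a gap of $8\lambda/a$ after each center of a copy of size $\lambda$. Let $P$ be the resulting measure. The first assertion of the theorem follows from Lemma 4.3(a).

A copy of size $\lambda$ lies within $2\lambda$ of its center. So any vector joining two different copies is within angle $a$ of the line. Also, a copy of size $\lambda$ is at distance more than $4\lambda$ from all the others. An adjacent copy has mass at least $\lambda^\alpha/2$, and all its points are within $10\lambda/a$ of every point of the given copy.

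Fix $n$ and $s$. Put $n'=n-1$ and
$$F(w)=(s+w)^\alpha-(s-w)_+^\alpha .$$
Define $w_0$ by $n'F(w_0)=1$, and put $\rho=s+w_0$. Then $1/n'\le\rho^\alpha\le s^\alpha+1/n'$. Suppose that the sample point under consideration belongs to a copy of size $\lambda$. There are three favorable cases.

*Case 1: $n'\lambda^\alpha\le a$.* With probability at least $1-a$, the copy contains no other sample point. All neighbors then lie within angle $a$ of the line.

*Case 2: $n'\lambda^\alpha\ge d^2$ and $\rho\ge11\lambda/a$.* Here $s\ge\rho-\lambda\ge10\lambda/a$. With probability $1-o(1)$, an adjacent copy contains at least $d$ sample points. Their distances lie in $(4\lambda,s]$, so they precede every point of the given copy in the ordering at scale $s$. The first $d$ neighbors again lie within angle $a$ of the line.

*Case 3: $\rho/\lambda\in\mathcal R_5$ and $\rho/\lambda\le r_0/2$.* Choose $w$ so that $I=[(s-w)_+,s+w]$ satisfies $n'\lambda^\alpha\nu(I/\lambda)=d^6$. By (2), $1\le n'F(w)\le\mathrm{poly}$. Hence $w\ge w_0$, and
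$$\rho^\alpha\le(s+w)^\alpha\le\rho^\alpha+F(w)\le\mathrm{poly}\cdot\rho^\alpha .$$
Thus $(s+w)/\rho=1+o(\eta)$, and the right endpoint of $I/\lambda$ lies in $\mathcal R_4\cap(0,r_0]$. The shell meets no other copy.

By Lemma 4.5, the following holds for all but a fraction $a$ of the points of the copy. The expected number of sample points in the shell is at least $d^2$, while the expected number in the shell and outside a certain cone of half-angle $6a$ is at most $d^{-2}$. With probability $1-o(1)$, the shell then contains the first $d$ neighbors, and all of them lie in the cone.

Finally, we count the indices $i$ that fall under none of these cases. The numbers $\log(\rho/\lambda_i)$ form an arithmetic progression with step $(\log2)/\alpha$. The number of $i$ for which $a<n'\lambda_i^\alpha<d^2$ or $r_0/2<\rho/\lambda_i<11/a$ is therefore bounded independently of $M$, $n$ and $s$.

Any other uncovered index has $\rho/\lambda_i\in(0,r_0/2]\setminus\mathcal R_5$. On the logarithmic scale, $\mathcal R_5$ has period $(m+m_0)\log(1/\delta)$. In each period its complement consists of one gap of length $m_0\log(1/\delta)+O(\eta)$ and $m-1$ gaps of length $O(\eta)$. These gaps contain a fraction at most $a+o(1)$ of the terms of the progression in each full period.

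For $M$ large, the uncovered indices thus carry mass at most $2a$, uniformly in $n$ and $s$. The total failure probability is at most $3a+o(1)\le\varepsilon$, and the angle is at most $6a\le\varepsilon$. ∎

## 5. Summary and discussion

Without a regularity assumption, a value of $T_1(s)$ near 1 at all scales and sample sizes is compatible with dimension $d-O(\log d)$ when $d$ is large. The example is singular, so it does not conflict with the consistency results of Wang and Marron for densities. It shows that the fractional output of their method cannot in general be read as a fractal dimension. Since Theorem 2.1 covers the first $d$ neighbors, the same distribution also degenerates the neighbor angles on which other angle-based estimators rely. Theorem 2.2 shows, in turn, that the limiting orthogonality of nearest neighbors survives in logarithmic average for all compactly supported distributions whose codimension tends to zero.

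Two questions remain open.

- We have not closed the gap between the constant lower bound and the logarithmic upper bound on $\kappa_d(t)$. In our construction, each sphere must outweigh its ancestors by a power of $d$, which suggests that $\log d$ is the true order. We have no proof of this.
- The example needs a very large ambient dimension and has no observational noise. It would be useful to know how large the discrepancy at all scales can be in moderate dimensions, or with noise of a prescribed size.
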